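# Sharp Limits on Decontamination for Convex Targets in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density can be recovered asymptotically from a contaminated sample when the contamination is flat on its support and no larger elsewhere. We study how large the sample must be before this assumption is of any use. We take the target to be uniform on a convex body in $\mathbb R^d$ and ask only for its mass in one fixed halfspace. When the sample size $n$ is subexponential in $d$, the minimax error tends to exactly the error incurred under arbitrary contamination. For bodies of bounded eccentricity, the error vanishes if and only if $(\log n)/d\to\infty$, and it is then $n^{-(2+o(1))/(d+1)}$ uniformly in the dimension. In fixed dimension the minimax rate over all convex bodies is $n^{-2/(d+1)}\exp(-\Theta(\sqrt{\log n}))$. Decontaminating one probability is therefore nearly as hard as estimating the entire density.

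## 1 Introduction

Robust estimators usually limit the damage done by contamination without removing it. Suppose the data have density $f_{obs}=(1-\varepsilon)f_{tar}+\varepsilon f_{con}$, where $f_{tar}$ is the target. If $f_{con}$ is arbitrary, as in Huber's model [2], some error remains at every sample size. Vandermeulen & Scott [1] identified a nonparametric condition that removes this error. Their Assumption A requires $f_{con}$ to be constant on the support of $f_{tar}$ and no larger elsewhere. Under it their scaled and projected kernel density estimator (SPKDE) converges to $f_{tar}$ in $L^1$, in every dimension and for every known $\varepsilon<1$.

We ask how far this guarantee can be strengthened at finite sample sizes, by any estimator. Density estimation suffers from the curse of dimensionality even with clean data, so a lower bound for the whole density would say little about decontamination. We therefore consider the target probability of a fixed halfspace. It can be estimated with error $O(n^{-1/2})$ in any dimension when the data are clean or $f_{con}$ is known. We show that exponentially many samples are needed before Assumption A improves on having no assumption at all, even when the target is uniform on a convex body.

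Minimax rates under arbitrary, bounded or smooth contamination were found by Liu & Gao [4] and Uppal, Singh & Póczos [5]. We know of no published lower bound specific to Assumption A. Kur, Dagan & Rakhlin [6] proved that estimating a uniform density on a convex body has risk at least $cn^{-2/(d+1)}$, with $c$ absolute, and Brunel [7] studied convex sets under regression noise in fixed dimension. These bounds concern the whole body. With clean data a functional can be much easier: the volume has rate $n^{-(d+3)/(2d+2)}$ [8]. For smooth densities in fixed dimension, Butucea, Mougeot & Tribouley [9] studied the related excess mass functional.

The closest constructions to ours are those of Eldan [10] and Chen, Freilich, Servedio & Sun [11], the latter building on Nazarov [12]. They use random convex bodies for which the memberships of random points are nearly independent. This gives lower bounds of $e^{d^c}$ samples, for a small $c>0$, for volume estimation, and $2^{\Omega(\sqrt d)}$ for convexity testing. We borrow that idea. We also use the Poisson polytopes of [13], the lifting of a log-concave function to a convex body as in [14], excess mass estimation [15], and moment matching with unbiased polynomial estimation [16, 17].

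This paper gives an exact equivalence with arbitrary contamination, upper and lower bounds with constants independent of the dimension, and the rate in fixed dimension including the order of its subpolynomial factor. All but the shortest proofs are deferred to the appendix.

## 2 Contamination Model and Minimax Risk

Throughout, $d\ge2$, the proportion $\varepsilon\in(0,1)$ is fixed and known, and $X_1,\dots,X_n$ are iid from $f_{obs}$. Their law is $P$ and their empirical measure is $P_n$. We write $|S|$ for Lebesgue measure, $\chi_S$ for an indicator, $B$ for the unit ball and $\mathrm{TV}$ for total variation distance. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\varepsilon$.

**Assumption A** [1]. *There is a number $u$ such that $f_{con}=u$ almost everywhere on the support of $f_{tar}$ and $f_{con}\le u$ almost everywhere off it.*

The quantity to be estimated is
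$$\theta(f_{tar})=\int_{\{x_1>0\}}f_{tar}(x)\,dx .$$
We first record what is possible without assumptions. Let
$$b_\varepsilon=\min\left\{\frac{\varepsilon}{2(1-\varepsilon)},\frac12\right\}.$$

**Proposition 1.** *There is an estimator with $\mathbb E|\widehat\theta-\theta(f_{tar})|\le b_\varepsilon+n^{-1/2}$ for all pdfs $f_{tar}$ and $f_{con}$.*

*Proof.* If $\varepsilon\ge1/2$, take $\widehat\theta=1/2$. Otherwise take $\widehat\theta=(P_n(x_1>0)-\varepsilon/2)/(1-\varepsilon)$. Its bias is at most $b_\varepsilon$ in absolute value, and its standard deviation is at most $n^{-1/2}$. ∎

### 2.1 Convex Targets

Let $U_K=\chi_K/|K|$. Let $\mathcal K_R$ be the set of convex bodies in $\mathbb R^d$ having an affine image between $B$ and $RB$. Define
$$\mathcal M_R(n,d)=\inf_{\widehat\theta}\ \sup\ \mathbb E\,|\widehat\theta-\theta(U_K)|,$$
where the supremum is over all pairs $(U_K,f_{con})$ that satisfy Assumption A and have $K\in\mathcal K_R$. By John's theorem $\mathcal K_d$ contains every convex body. We write $\mathcal M(n,d)$ for the risk over this full class.

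For such a pair put $H=(1-\varepsilon)/|K|+\varepsilon u$. Since $u\le1/|K|$ we have $u\le H$. Hence, almost everywhere,
$$f_{obs}=H\ \text{on }K,\qquad f_{obs}\le\varepsilon H\ \text{off }K,\qquad 1-\varepsilon\le H|K|\le1. \tag{1}$$
The following converse lets us build examples by specifying only the shape of $f_{obs}$.

**Lemma 1.** *Let $0<\rho<1$. Let $h:\mathbb R^d\to[0,1]$ equal $1$ on $K$ and be at most $\rho$ off $K$, and suppose $(1-\varepsilon)\int h\le(1-\rho)|K|$. Then $h/\int h$ is the observed density of a pair $(U_K,f_{con})$ satisfying Assumption A.*

### 2.2 Indistinguishable Models

Call two sets of pairs $\mathcal V_0,\mathcal V_1$ *$(n,\gamma)$-indistinguishable* if every $[0,1]$-valued statistic $T$ of $n$ observations satisfies
$$\sup_{\mathcal V_0}\mathbb E\,T+\sup_{\mathcal V_1}\mathbb E(1-T)\ge1-\gamma .$$
Suppose also that a functional is at most $a_0$ on $\mathcal V_0$ and at least $a_1>a_0$ on $\mathcal V_1$. Given an estimator $\widehat\theta$, let $T$ be $(\widehat\theta-a_0)/(a_1-a_0)$ clipped to $[0,1]$. This shows that the worst-case risk of $\widehat\theta$ is at least
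$$(a_1-a_0)(1-\gamma)/2. \tag{2}$$
We will establish indistinguishability through rejection sampling.

**Lemma 2.** *Let $0<|\Omega|<\infty$, and for $i=0,1$ let $h_i:\Omega\to[0,1]$ be a random function. Suppose that with probability at least $1-\eta$ we have $\int h_i\ge\tau|\Omega|>0$ and $h_i/\int h_i$ is the observed density of a pair in $\mathcal V_i$. Let $Y_1,\dots,Y_M$ be iid uniform on $\Omega$ and independent of $h_i$. Given these and $h_i$, let the $Z_j$ be independent Bernoulli variables with means $h_i(Y_j)$. Let $Q_i$ be the unconditional law of $(Y_j,Z_j)_{j\le M}$. Then $\mathcal V_0,\mathcal V_1$ are $(n,\gamma)$-indistinguishable with*
$$\gamma=\mathrm{TV}(Q_0,Q_1)+2\eta+\frac{n}{\tau M}.$$

## 3 Limits on Decontamination

### 3.1 Equivalence with Arbitrary Contamination

Arbitrary contamination can make two targets look identical exactly when their total variation distance is at most $\varepsilon/(1-\varepsilon)$; see [3]. Our first theorem shows that Assumption A has the same threshold in high dimensions.

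**Theorem 1.** *Let $p_0,p_1$ be continuous, strictly positive, log-concave pdfs on a compact interval $I$, with $\mathrm{TV}(p_0,p_1)<\varepsilon/(1-\varepsilon)$. There is $c=c(\varepsilon,p_0,p_1)>0$ such that, for all large $d$, there are sets $\mathcal V_0,\mathcal V_1$ of pairs with the following properties.*

1. *Every pair satisfies Assumption A, and its target is uniform on a convex body in $\mathbb R^d$.*
2. *All targets in $\mathcal V_i$ have the same first marginal. It is supported on $I$ and converges uniformly to $p_i$ as $d\to\infty$.*
3. *$\mathcal V_0,\mathcal V_1$ are $(n,e^{-cd})$-indistinguishable for all $n\le e^{cd}$.*

The proof uses two random bodies. Their boundaries are so uncertain that each point has nearly the same probability of lying in either, although the volumes of their sections differ substantially. Contamination placed outside each body then makes these probabilities agree exactly. The agreement has to hold deep inside the bodies too, because an exponentially large sample visits that region.

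**Corollary 1.** *If $n\to\infty$ and $(\log n)/d\to0$, then $\mathcal M(n,d)\to b_\varepsilon$.*

In this regime the estimator of Proposition 1 is asymptotically minimax, constant included. It uses neither Assumption A nor convexity.

The same obstruction applies to the mean. The proof of the corollary uses $p_0,p_1\propto e^{\mp ts}$ on $[-1,1]$. These have means $\mp(\coth t-1/t)$ and standard deviation below $1/t$. When $\varepsilon\ge1/2$ every $t$ is allowed, so subexponential samples cannot locate the mean within any bounded number of standard deviations.

### 3.2 Minimax Rate in Growing Dimension

Beyond the exponential threshold the risk is governed by
$$\lambda=\frac{\log n}{d+1},\qquad\text{so that}\qquad n^{-2/(d+1)}=e^{-2\lambda}.$$

**Theorem 2.** *For all $n\ge1$, $d\ge2$ and $R\ge2$,*
$$\mathcal M_R(n,d)\ge c\,e^{-C\sqrt\lambda}\,n^{-2/(d+1)} .$$

To match this bound we need to approximate convex bodies without losing a factor that depends on $d$. For a polynomial $q$, define the star body
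$$S_q=\{rv:\ \|v\|=1,\ r\ge0,\ r^d\le q(v)^2\}.$$

**Lemma 3.** *Let $K$ be convex with $B\subset K\subset RB$. For every integer $k\ge1$ and every $t>0$, there is a polynomial $q$ of degree at most $k$ with $|S_q\triangle K|\le C(d^2R^2t+e^{-tk^2})|K|$. Here $C$ is absolute.*

Maximizing excess mass over affine images of these sets recovers the whole target.

**Proposition 2.** *There is an estimator $\widehat f$, not depending on $R$, such that for every pair satisfying Assumption A with target $U_K$, $K\in\mathcal K_R$,*
$$\mathbb E\|\widehat f-U_K\|_{L^1}\le CR^2(1+\lambda)\,n^{-2/(d+1)} .$$

Since $|\theta(\widehat f)-\theta(U_K)|\le\|\widehat f-U_K\|_{L^1}$, Theorem 2 and Proposition 2 give the following.

**Corollary 2.** *Fix $R\ge2$. Along any sequence of pairs $(n,d)$, we have $\mathcal M_R(n,d)\to0$ if and only if $(\log n)/d\to\infty$. In that case $\mathcal M_R(n,d)=n^{-(2+o(1))/(d+1)}$.*

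### 3.3 Minimax Rate in Fixed Dimension

The factor $e^{-C\sqrt\lambda}$ in Theorem 2 cannot be removed.

**Theorem 3.** *Fix $d\ge2$. There are $c,C>0$, depending on $d$ and $\varepsilon$, such that for all large $n$,*
$$n^{-2/(d+1)}e^{-C\sqrt{\log n}}\le\mathcal M(n,d)\le n^{-2/(d+1)}e^{-c\sqrt{\log n}} .$$

In particular, error $O(n^{-1/2})$ is attainable exactly when $d\le3$. The choice $f_{con}=U_K$ satisfies Assumption A, so by [6] the $L^1$ risk for the whole density is at least $cn^{-2/(d+1)}$. Together with Proposition 2, this shows that one probability is strictly easier to estimate than the density, but only by a factor $\exp(\Theta(\sqrt{\log n}))$.

## 4 Conclusion

Assumption A makes the target identifiable, but in high dimensions it brings no worst-case benefit until the sample is exponentially large. This holds for uniform targets on convex bodies and for a single linear functional. No modification of the SPKDE, and no other estimator, can avoid it. For bodies of bounded eccentricity we located the threshold and the exponent beyond it, and in fixed dimension we found the order of the correction to that exponent.

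Our upper bounds are statistical, and we make no claim of computational efficiency. Over all convex bodies in growing dimension, Proposition 2 requires $\log n$ of order $d\log d$. We have not determined whether $(\log n)/d\to\infty$ suffices for that class.

## Appendix

### Proofs

**Proof of Lemma 1.** Let $Z=\int h$, and define $f_{con}$ by $\varepsilon f_{con}=h/Z-(1-\varepsilon)U_K$. It integrates to one. On $K$, the function $\varepsilon f_{con}$ equals the constant $1/Z-(1-\varepsilon)/|K|\ge\rho/Z$. Off $K$ it lies in $[0,\rho/Z]$. ∎

**Proof of Lemma 2.** Extend $(Y_j,Z_j)$ to an infinite sequence, and condition on an $h_i$ with the two stated properties. The points $Y_j$ with $Z_j=1$ are iid from $h_i/\int h_i$. The index of the $n$th such point has mean at most $n/\tau$, so it exceeds $M$ with probability at most $n/(\tau M)$.

Let $T'$ be $T$ applied to the first $n$ such points if they occur by time $M$, and $0$ otherwise. Then
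$$\mathbb E_{Q_0}T'\le\sup_{\mathcal V_0}\mathbb ET+\eta,\qquad \mathbb E_{Q_1}(1-T')\le\sup_{\mathcal V_1}\mathbb E(1-T)+\eta+\frac n{\tau M}.$$
The left sides sum to at least $1-\mathrm{TV}(Q_0,Q_1)$. ∎

**Proof of Theorem 1.** Constants here may depend on $p_0$ and $p_1$. Let $m=d-1$ be large, and write points as $x=(s,y)\in I\times\mathbb R^m$. Put
$$r_i(s)=1+\frac{\log p_i(s)}{m},\qquad w_i=r_i^m,\qquad w=\max\{w_0,w_1\}.$$
Each $r_i$ is positive and concave, and $w_i\to p_i$ uniformly. We may therefore fix $\Gamma>1$ with $w\le\Gamma w_i$ for both $i$ and all large $m$. By hypothesis we may fix $\rho\in(0,1)$ with
$$(1-\varepsilon)\bigl(1+\mathrm{TV}(p_0,p_1)\bigr)<1-\rho. \tag{3}$$
Finally fix $\kappa>0$ with $\Gamma^{-\kappa}\ge1-\rho$, and then $V$ with $\exp(-(V/\Gamma)^\kappa)\le\rho$.

*The bodies.* Let $\nu$ be the measure on $\mathbb R^m\setminus\{0\}$ with density proportional to $\|a\|^{-m-\kappa m}$. By scaling and rotation invariance, it can be normalized so that
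$$\nu\{a:\langle a,z\rangle>1\}=\|z\|^{\kappa m}\quad\text{for all }z. \tag{4}$$
Let $\Pi$ be a Poisson process with intensity $\nu$, and let
$$\Xi=\{z:\ \|z\|^m\le V,\ \ \langle a,z\rangle\le1\text{ for all }a\in\Pi\}.$$
Almost surely $\Pi$ is bounded, so $\Xi$ is a convex body with the origin in its interior. By (4), $\mathbb P(z\in\Xi)=\psi(\|z\|^m)$, where $\psi(v)=e^{-v^\kappa}\chi_{\{v\le V\}}$. Define
$$K_i=\{(s,y):s\in I,\ y\in r_i(s)\Xi\}.$$
This body is convex because $r_i$ is concave. The first marginal of $U_{K_i}$ is $w_i/\int w_i$, which is nonrandom and converges uniformly to $p_i$. Let $\mathcal V_i$ consist of all pairs with property 1 and this marginal.

*The contamination.* Let $\pi_i(x)=\mathbb P(x\in K_i)=\psi(\|y\|^m/w_i(s))$. As $\psi$ is nonincreasing,
$$\pi(x):=\max\{\pi_0(x),\pi_1(x)\}=\psi(\|y\|^m/w(s)).$$
On $\Omega=\{\pi>0\}$ define
$$h_i=1\ \text{ on }K_i,\qquad h_i=\frac{\pi-\pi_i}{1-\pi_i}\ \text{ off }K_i.$$
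Then $\mathbb E\,h_i(x)=\pi(x)$ for both values of $i$.

We claim that $h_i\le\rho$ off $K_i$. Put $v=\|y\|^m/w_i(s)$, which is positive off $K_i$. Then $\pi_i=\psi(v)$ and $\pi\le\psi(v/\Gamma)$. If $v>V$, then $h_i=\pi\le\exp(-(V/\Gamma)^\kappa)\le\rho$. If $v\le V$, concavity of $t\mapsto1-e^{-t}$ gives
$$1-h_i=\frac{1-\pi}{1-\pi_i}\ge\frac{1-\exp(-\Gamma^{-\kappa}v^\kappa)}{1-\exp(-v^\kappa)}\ge\Gamma^{-\kappa}\ge1-\rho .$$
This proves the claim.

Let $2\tau=V^{-1}\int_0^V\psi$, which does not depend on $m$. Integrating in the variable $\|y\|^m$ gives
$$\frac{\mathbb E\int h_i}{|\Omega|}=2\tau,\qquad \frac{\mathbb E|K_i|}{|\Omega|}=2\tau\frac{\int w_i}{\int w}\longrightarrow\frac{2\tau}{1+\mathrm{TV}(p_0,p_1)}. \tag{5}$$

*Near independence.* Fix $i$. For $x\in\Omega$ let $z=y/r_i(s)$, so that $\|z\|^m\le V\Gamma$. Let $A(x)=\{a:\langle a,z\rangle>1\}$, and let $\xi(x)$ be the indicator that $\Pi$ misses $A(x)$. Both $\chi_{K_i}(x)$ and $h_i(x)$ are nonrandom affine functions of $\xi(x)$, with slopes in $[0,1]$.

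On $A(x)\cap A(x')$ we have $\langle a,(z+z')/2\rangle>1$. By (4), this intersection has measure at most $\|(z+z')/2\|^{\kappa m}$. If $Y,Y'$ are independent and uniform on $\Omega$, the corresponding $z,z'$ have independent uniform directions. The cosine of their angle exceeds $1/2$ with probability at most $e^{-m/8}$. Otherwise $\|z+z'\|^2\le3(V\Gamma)^{2/m}$. Therefore
$$\mathbb E\,\nu(A(Y)\cap A(Y'))\le\gamma_m:=(V\Gamma)^\kappa\left((3/4)^{\kappa m/2}+e^{-m/8}\right).$$
Writing $A=A(x)$ and $A'=A(x')$, we also have
$$\operatorname{Cov}(\xi(x),\xi(x'))=e^{-\nu(A\cup A')}\left(1-e^{-\nu(A\cap A')}\right)\in[0,\nu(A\cap A')].$$
So $|K_i|/|\Omega|$ and $\int h_i/|\Omega|$ have variance at most $\gamma_m$. By (3), (5) and Chebyshev's inequality, with probability $1-O(\gamma_m)$ we have $\int h_i\ge\tau|\Omega|$ and Lemma 1 applies.

Now condition on $Y_1,\dots,Y_M$. Put $A_j=A(Y_j)$ and $\Sigma=\sum_{l<j}\nu(A_l\cap A_j)$. The indicators that $\Pi$ misses the disjoint sets $A_j\setminus\bigcup_{l<j}A_l$ are independent. They all agree with the $\xi(Y_j)$, except with probability at most $\Sigma$. Their means differ from those of the $\xi(Y_j)$ by at most $\Sigma$ in total. Hence the law of $(\xi(Y_j))_j$ is within $2\Sigma$ of the product of its marginals.

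Averaging over the $Y_j$, we find that $Q_i$ is within $M^2\gamma_m$ of the law under which the $Z_j$ are conditionally independent with means $\pi(Y_j)$. That law does not depend on $i$, so $\mathrm{TV}(Q_0,Q_1)\le2M^2\gamma_m$.

Lemma 2 with $M=\lceil\gamma_m^{-1/3}\rceil$ gives $(n,Cn\gamma_m^{1/3})$-indistinguishability. Since $\gamma_m$ decays exponentially in $d$, the theorem follows. ∎

**Proof of Corollary 1.** Proposition 1 gives the upper bound. For the lower bound, take $I=[-1,1]$ and $p_1(s)=p_0(-s)\propto e^{ts}$ with $t>0$. Then
$$\mathrm{TV}(p_0,p_1)=\int_0^1(p_1-p_0)=\tanh(t/2).$$
Whenever this is below $\varepsilon/(1-\varepsilon)$, Theorem 1 and (2) give $\liminf\mathcal M(n,d)\ge\frac12\tanh(t/2)$. The supremum over such $t$ is $b_\varepsilon$. ∎

**Proof of Theorem 2.** The risk is nonincreasing in $n$, so it suffices to treat $n\ge n_0(\varepsilon)$. Put
$$\rho=\frac\varepsilon2,\qquad L=\lceil\sqrt\lambda\,\rceil,\qquad M=20n,\qquad \delta=\tfrac12M^{-\frac2{d+1}\left(1+\frac2L\right)}.$$
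Note that $\delta\le1/2$ and $\delta\ge c\,e^{-2\lambda-4\sqrt\lambda}$.

*Matching moments.* Lagrange interpolation at the nodes $k\rho/L$, $0\le k\le L$, gives numbers $\ell_k$ such that $g(1)=\sum_k\ell_k\,g(k\rho/L)$ for every polynomial $g$ of degree at most $L$. They satisfy $\sum_k\ell_k=1$ and
$$\sum_k|\ell_k|\le\sum_k\frac{(L/\rho)^L}{k!\,(L-k)!}\le(2e/\rho)^L.$$
Let $\omega=1/\sum_k\ell_k^+$, so that $\omega\ge(\rho/2e)^L$. Let $\mu_0$ put mass $\omega\ell_k^+$ at $k\rho/L$. Let $\mu_1$ put mass $\omega\ell_k^-$ at $k\rho/L$ and mass $\omega$ at $1$. These are probability measures with the same first $L$ moments.

*Caps.* Let $\sigma$ be the uniform probability measure on the unit sphere. For a unit vector $v$, let
$$\mathrm{Cap}(v)=\{x\in B:\langle x,v\rangle>\sqrt{1-\delta}\},\qquad p=\frac{|\mathrm{Cap}(v)|}{|B|},\qquad p'=\sigma\{v:\langle v,e_1\rangle>\sqrt{1-\delta}\}.$$
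The first coordinate has density $c_d(1-t^2)^{(d-1)/2}$ in the ball and $\frac{d-1}dc_d(1-t^2)^{(d-3)/2}$ on the sphere. Thus
$$p=\frac{c_d}2\int_0^\delta\frac{w^{(d-1)/2}}{\sqrt{1-w}}\,dw,\qquad p'=\frac{(d-1)c_d}{2d}\int_0^\delta\frac{w^{(d-3)/2}}{\sqrt{1-w}}\,dw .$$
Because $(1-w)^{-1/2}$ is increasing, $\frac d{d+1}\delta\le p/p'\le\frac d{d-1}\delta$. For the same reason $p/\delta^{(d+1)/2}$ and $p'/\delta^{(d-1)/2}$ increase with $\delta$, and both equal $1/2$ at $\delta=1$. With $N=\lfloor1/(2p')\rfloor$ we obtain
$$p\le M^{-1-2/L},\qquad \delta/8\le Np\le Np'\le1/2,\qquad N\ge\tfrac12n^{1/3}. \tag{6}$$

*The construction.* Draw $v_1,\dots,v_N$ iid from $\sigma$ and give them conditionally independent marks $\xi_j$. Under hypothesis 1, $\xi_j\sim\mu_1$ if $\langle v_j,e_1\rangle>0$ and $\xi_j\sim\mu_0$ otherwise. Under hypothesis 0 the two measures are exchanged. Set
$$h(x)=\chi_B(x)\prod_{j:\,x\in\mathrm{Cap}(v_j)}\xi_j,\qquad K=B\setminus\bigcup_{j:\,\xi_j<1}\mathrm{Cap}(v_j).$$
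The body $K$ is convex and contains $B/\sqrt2$, so $K\in\mathcal K_2$. We have $h=1$ on $K$ and $h\le\rho$ off $K$. By (6), $|K|\ge|B|/2$. Hence $(1-\varepsilon)\int h\le(1-2\rho)(1+\rho)|K|\le(1-\rho)|K|$, and Lemma 1 always applies.

We use Lemma 2 with $\Omega=B$ and $\tau=1/2$. Given the $v_j$ and $Y_l$, the probability of each value of $(Z_l)_l$ is the expectation of a polynomial in the marks. Its degree in $\xi_j$ is at most the number of $Y_l$ in $\mathrm{Cap}(v_j)$. The two conditional laws therefore agree unless some cap contains more than $L$ points. By (6),
$$\mathrm{TV}(Q_0,Q_1)\le N(Mp)^{L+1}\le M(Mp)^L\le1/M.$$

*Separation.* Work under hypothesis 1, and let $D=|B|^{-1}\int_K\operatorname{sgn}(x_1)\,dx$. Put
$$s_\pm(x)=\sigma\{v:\ x\in\mathrm{Cap}(v),\ \pm\langle v,e_1\rangle>0\}.$$
For $x\in B$ we have $s_++s_-\le p'$ and $\mathbb P(x\in K)=(1-s_+-s_-+\omega s_+)^N$. Reflecting $x$ in the hyperplane $\{x_1=0\}$ exchanges $s_+$ and $s_-$, and $s_+\ge s_-$ when $x_1>0$. Since $(1-p')^{N-1}\ge1/2$, the mean value theorem gives
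$$\mathbb ED\ge\frac{N\omega}{2|B|}\int_{B\cap\{x_1>0\}}(s_+-s_-)\,dx=\frac{N\omega}4\,\mathbb E\left[\operatorname{sgn}\langle x,e_1\rangle\,\operatorname{sgn}\langle v,e_1\rangle\,\chi_{\{x\in\mathrm{Cap}(v)\}}\right].$$
In the last expression $x$ is uniform on $B$ and $v\sim\sigma$ is independent of it.

By rotation invariance, $e_1$ may be replaced by an independent uniform direction. The product of signs then averages to $1-2\angle(x,v)/\pi$. This is at least $1/2$ when $x\in\mathrm{Cap}(v)$, since the angle is at most $\pi/4$. Thus $\mathbb ED\ge N\omega p/8$.

Changing one pair $(v_j,\xi_j)$ changes $D$ by at most $2p$, so the Efron–Stein inequality gives $\operatorname{Var}D\le2Np^2$. Therefore
$$\mathbb P(D<N\omega p/16)\le\frac{512}{N\omega^2}.$$
We have $N\ge n^{1/3}/2$ and $\omega\ge\exp(-C(1+\sqrt{\log n}))$. This probability is therefore at most $1/10$ for $n\ge n_0(\varepsilon)$, whatever the value of $d$. Outside that event,
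$$\theta(U_K)-\frac12=\frac{D|B|}{2|K|}\ge\frac{N\omega p}{32}\ge\frac{\omega\delta}{256}.$$
Hypothesis 0 is the mirror image of hypothesis 1.

Let $\mathcal V_1$ and $\mathcal V_0$ be the pairs satisfying Assumption A with $K\in\mathcal K_2$ and, respectively, $\theta\ge1/2+\omega\delta/256$ and $\theta\le1/2-\omega\delta/256$. Lemma 2 applies with $\gamma\le\frac1{20}+\frac15+\frac1{10}<\frac12$. By (2), the risk is at least $\omega\delta/512\ge c\,e^{-2\lambda-C\sqrt\lambda}$. ∎

**Proof of Lemma 3.** Let $\eta=d^2R^2t$. If $\eta>1$ take $q=0$, so assume $\eta\le1$. Let $\phi$ be the gauge of $K$. Averaging $\phi$ over rotations near the identity preserves convexity and both inclusions, and changes $K$ arbitrarily little. We may therefore assume that $\phi$ is smooth on the sphere. All norms, gradients and Laplacians below are on the sphere.

The gauge is 1-Lipschitz and at least $1/R$, so $|\nabla\phi|\le R\phi$. Convexity and homogeneity give $\Delta\phi\ge-(d-1)\phi$. The function $g=\phi^{-d/2}$ thus satisfies
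$$|\nabla g|\le\frac{dR}2\,g,\qquad \Delta g\le\left(\frac{d(d-1)}2+\frac{d(d+2)}4R^2\right)g\le d^2R^2g .$$
Let $g_t=e^{t\Delta}g$. The heat semigroup preserves order, so $\partial_tg_t\le d^2R^2g_t$, and hence $0\le g_t\le e^\eta g$. Expansion in spherical harmonics gives
$$\|g\|_2^2-\|g_t\|_2^2\le2t\|\nabla g\|_2^2\le\tfrac\eta2\|g\|_2^2 .$$
It follows that
$$\|g^2-g_t^2\|_1=\int(g^2-g_t^2)+2\int(g_t^2-g^2)_+\le C\eta\|g\|_2^2 .$$

Let $q$ be the projection of $g_t$ onto the harmonics of degree at most $k$. The eigenvalue of $-\Delta$ in degree $j$ is $j(j+d-2)\ge j^2$, so $\|g_t-q\|_2\le e^{-tk^2}\|g\|_2$. By Cauchy–Schwarz, $\|g_t^2-q^2\|_1\le2e^{-tk^2}\|g\|_2^2$. Finally, polar coordinates give $|S_q\triangle K|/|K|=\|q^2-g^2\|_1/\|g\|_2^2$. ∎

**Proof of Proposition 2.** We use two published results.

- *Warren's bound* [18]. Any $m$ real polynomials of degree at most $\ell\ge1$ in $W$ variables realize at most $(Cm\ell)^W$ sign patterns in $\{-,0,+\}^m$, with $C$ absolute.
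- *The relative Vapnik–Chervonenkis inequality* [19, Theorem 5.1]. Suppose a countable class of sets picks out at most $\mathsf S$ subsets of any $2n$ points. Then with probability at least $1-\alpha$, every member $D$ satisfies
$$|P_n(D)-P(D)|\le2\sqrt{\max\{P(D),P_n(D)\}\log(8\mathsf S/\alpha)/n}.$$

The $L^1$ error of a pdf is at most 2. We may therefore assume that $\eta:=R^2(1+\lambda)e^{-2\lambda}$ is below a small constant depending on $\varepsilon$, and in particular that $e^\lambda\ge24$.

*The class of sets.* Let $k=\lfloor(d-1)e^\lambda/12\rfloor$, so that $k\ge de^\lambda/48$. On the sphere, a polynomial of degree at most $k$ can be written as $q=q_k+q_{k-1}$ with $q_j$ homogeneous of degree $j$. Let $\mathcal S$ consist of the sets $\{x:Ax+b\in S_q\}$ of positive volume, where $A$ is invertible and all coefficients are rational. The number of parameters is
$$W\le2\binom{k+d-1}{d-1}+d^2+d\le3(e^\lambda/2)^{d-1}.$$
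Apply Lemma 3 with $t=2\lambda/k^2$. These sets depend continuously in measure on their parameters, so some $S_*\in\mathcal S$ has $|S_*\triangle K|\le C\eta|K|$.

With $z=Ax+b$, membership of $x$ in such a set means
$$\|z\|^{d+2k}\le\bigl(q_k(z)+\|z\|q_{k-1}(z)\bigr)^2 .$$
This has the form $F_1+\|z\|F_2\ge0$, where $F_1,F_2$ are polynomials of degree $O(k+d)$ in the parameters. It is decided by the signs of $F_1$, $F_2$ and $F_1^2-\|z\|^2F_2^2$. For the class of members of $\mathcal S$ and their pairwise differences, Warren's bound gives
$$\frac{\log\mathsf S}n\le\frac{CW\log(n(k+d))}n\le C2^{-d}d\lambda e^{-2\lambda}\le C\eta .$$
Let $\zeta=(1-\varepsilon)/8$. With probability at least $1-1/n$, every set $D$ in this class then satisfies
$$|P_n(D)-P(D)|\le\zeta P(D)+C\eta. \tag{7}$$
We work on this event. Where a definition below fails off the event, the estimator returns a fixed pdf.

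*The level.* Let
$$\widehat H=\sup\{P_n(S)/|S|:\ S\in\mathcal S,\ P_n(S)\ge(1-\varepsilon)/2\}.$$
By (1) and (7), each admissible $S$ has $(1-C\eta)P_n(S)\le(1+\zeta)H|S|$. The set $S_*$ is admissible and has $P_n(S_*)\ge(1-\zeta-C\eta)H|S_*|$. Hence $|\widehat H-H|\le2\zeta H$. The level $\widehat t=(1+\varepsilon)\widehat H/2$ therefore satisfies
$$\varepsilon H+2\zeta H\le\widehat t\le H-2\zeta H. \tag{8}$$

*The set.* Let $\widehat S$ maximize $P_n(S)-\widehat t\,|S|$ over $\mathcal S$ to within $1/n$. For any $S$, (1) and (8) give
$$\bigl(P(K)-\widehat t\,|K|\bigr)-\bigl(P(S)-\widehat t\,|S|\bigr)=\int_{S\triangle K}|f_{obs}-\widehat t\,|\in\bigl[2\zeta H|S\triangle K|,\ H|S\triangle K|\bigr].$$
Compare $\widehat S$ with $S_*$, and apply (7) to $\widehat S\setminus S_*$ and $S_*\setminus\widehat S$. This yields
$$2\zeta H|\widehat S\triangle K|\le H|S_*\triangle K|+\zeta P(\widehat S\triangle S_*)+C\eta\le\zeta H|\widehat S\triangle K|+C\eta .$$
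Since $H|K|\ge1-\varepsilon$, we conclude that
$$|\widehat S\triangle K|\le C\eta|K|. \tag{9}$$
Take $\widehat f=U_{\widehat S}$. Then $\|\widehat f-U_K\|_{L^1}\le2|\widehat S\triangle K|/|K|\le C\eta$. The exceptional event contributes at most $2/n\le2\eta$. ∎

**Proof of Theorem 3.** The lower bound follows from Theorem 2. For the upper bound, constants may depend on $d$, and $n$ is large. By monotonicity of the risk we may use $3n$ observations. Put
$$\delta=n^{-2/(d+1)}\log n,\qquad J=\left\lceil\exp\bigl(c_1\sqrt{\log n}\bigr)\right\rceil,$$
where $c_1>0$ is chosen below. It suffices to attain risk $C\delta/J$.

*A pilot body.* Apply the preceding proof, with $R=d$, to the first $n$ observations. Condition on these observations, on the event where (8), (9) and $|\widehat H-H|\le2\zeta H$ hold. Its complement contributes at most $1/n$ to the risk.

Choose a rational convex polytope $\widehat K$ with $|\widehat K\triangle\widehat S|\le C\delta|\widehat S|$, which exists by (9). Then $|\widehat K\triangle K|\le C\delta|K|$. Make an affine change of variables so that $B\subset\widehat K\subset dB$, rescaling $H$, $\widehat H$ and $\widehat t$ accordingly.

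We now have $B/2\subset K\subset2dB$. If the first inclusion failed, a cap of $B$ of volume at least $c$ would miss $K$. If $K$ contained a point $x$ of norm $2d$, it would contain the ball of radius $1/8$ about $3x/4$, which misses $\widehat K$. In particular $|K|$, $H$ and $\widehat H$ are all of order one.

We will estimate $|K\cap G|$, for any given measurable $G$, with expected error $C\delta/J$. Taking $G$ to be the transformed halfspace and then $\mathbb R^d$, and clipping the ratio to $[0,1]$, will prove the theorem.

*A partition that nearly resolves $K$.* Let $F$ be the boundary of $[-1,1]^d$, and let $\phi,\widehat\phi$ be the gauges of $K,\widehat K$. Give $x\ne0$ the coordinates
$$z=x/\|x\|_\infty\in F,\qquad s=1/\|x\|_\infty-\widehat\phi(z).$$
Up to a null set $K=\{s\ge\psi(z)\}$, where $\psi=\phi-\widehat\phi$. On $\{|s|\le1/(2d)\}$, Lebesgue measure is comparable to $dz\,ds$. Since
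$$|K\triangle\widehat K|=\frac1d\int_F|\phi^{-d}-\widehat\phi^{-d}|\,dz,$$
we have $\|\psi\|_{L^1(F)}\le C\delta$. Both gauges are 2-Lipschitz, so also $\sup_F|\psi|\le1/(4d)$ for large $n$.

Both gauges are convex along each coordinate segment in a facet of $F$. Hence $\psi'$ has total variation at most 8 on such a segment. On a subinterval $E$ of length $\ell$,
$$\int_E|\psi'|\le\frac{18}\ell\int_E|\psi|+\ell\operatorname{osc}_E\psi'.$$
To see this, choose a point in each outer third of $E$ where $|\psi|\le\frac3\ell\int_E|\psi|$, and bound the mean of $\psi'$ between the two points. Summing over subintervals with $\ell\asymp\sqrt\delta$ and integrating over segments gives $\|\nabla\psi\|_{L^1(F)}\le C\sqrt\delta$.

Partition $F$ into equal $(d-1)$-dimensional cubes with side of order $\sqrt\delta/J$. Let $\bar\psi$ be the average of $\psi$ on each cube. Poincaré's inequality gives $\|\psi-\bar\psi\|_{L^1(F)}\le C\delta/J$.

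On the $s$-axis, take as breakpoints the multiples of $\delta/J$ with absolute value at most $\delta J^{d+1}$, and the multiples of $\delta J^d$ with absolute value between $\delta J^{d+1}$ and $1/(2d)$. Let $s_0$ be the largest breakpoint. Then $\{s>s_0\}\subset K$, and $\{s<-s_0\}$ misses $K$.

A *cell* is the product of a cube and an interval between consecutive breakpoints. It is *near* if $|s|\le\delta J^{d+1}$ on it, and *far* otherwise. The volumes satisfy
$$|D|\asymp\delta^{(d+1)/2}J^{-d}\ \ (D\text{ near}),\qquad |D|\asymp\delta^{(d+1)/2}J\ \ (D\text{ far}),\qquad \sum_{D\text{ near}}|D|\le C\delta J^{d+1}. \tag{10}$$
Rounding $\bar\psi$ to the nearest breakpoint changes it by at most $(\delta+|\bar\psi|)/J$. The rounded function is thus within $C\delta/J$ of $\psi$ in $L^1(F)$, and the region above it splits no cell. Consequently
$$\sum_D\min\{|D\cap K|,|D\setminus K|\}\le C\delta/J. \tag{11}$$

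*Classifying the cells.* Call $D$ *inner* if $|D\setminus K|\le\zeta|D|$, and *outer* if $|D\cap K|\le\zeta|D|$. Set $e_D=1$ for inner cells and $e_D=0$ for outer cells. By (11), the remaining cells have total volume at most $C\delta/J$. Put
$$a_D=\frac{P(D)}{2\widehat H|D|}\in[0,1],\qquad a_*=\frac{1+\varepsilon}4 .$$
By (1) and (8), inner cells have $a_D\ge a_*+\zeta/4$ and outer cells have $a_D\le a_*-\zeta/4$.

Use a Poisson$(n)$ number of fresh observations. More than $2n$ are needed only with probability at most $e^{-cn}$, which is negligible, and averaging over this randomization does not increase the risk. The cell counts $N_D$ are then independent Poisson variables with means $m_Da_D$, where $m_D=2n\widehat H|D|$ is known.

For a far cell let $T_D=\chi_{\{N_D\ge a_*m_D\}}$. By (10), $m_D\ge cJ$. If $D$ is inner or outer, a Chernoff bound gives $\mathbb E|T_D-e_D|\le e^{-cJ}$.

Near cells hold too few points to be classified individually, so we use an unbiased estimate of a polynomial threshold. Let $L=\lceil8\zeta^{-2}(d+2)\log J\rceil$ and
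$$\Psi(a)=\mathbb P\bigl(\mathrm{Bin}(L,a)\ge a_*L\bigr)=\sum_{j=0}^Lb_ja^j .$$
Expanding the binomial probabilities gives $\sum_j|b_j|\le3^L$. With $(N)_j$ denoting the falling factorial, set
$$T_D=\sum_{j=0}^Lb_j\frac{(N_D)_j}{m_D^j}.$$
Then $\mathbb ET_D=\Psi(a_D)\in[0,1]$. If $D$ is inner or outer, Hoeffding's inequality gives $|\mathbb ET_D-e_D|\le J^{-d-2}$.

A Poisson variable $N$ with mean $\mu$ satisfies
$$\mathbb E\bigl[(N)_j^2\bigr]=\sum_{i=0}^j\binom ji^2i!\,\mu^{2j-i}\le\mu^j(\mu+j)^j.$$
Since $m_D\ge cJ^{-d}$ by (10), Minkowski's inequality yields
$$\mathbb ET_D^2\le9^L(1+L/m_D)^L\le\exp(C\log^2J).$$
Choose $c_1$ small enough that the right side is at most $n^{1/10}$.

*The estimate.* Let
$$\widehat V=|G\cap\{s>s_0\}|+\sum_D|D\cap G|\,T_D .$$
First replace $T_D$ by its mean on the near cells. By (10), (11) and the bounds above, the resulting quantity has expected distance from $|K\cap G|$ at most
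$$C\delta/J+C\delta J^{d+1}J^{-d-2}+Ce^{-cJ}\le C\delta/J .$$
The sum over near cells has variance at most
$$n^{1/10}\sum_{D\text{ near}}|D|^2\le Cn^{1/10}J\delta^{(d+3)/2}\le(\delta/J)^2,$$
because $J=n^{o(1)}$ and $\delta^{(d-1)/2}\le n^{-1/3+o(1)}$. Hence $\mathbb E\bigl|\widehat V-|K\cap G|\bigr|\le C\delta/J$, as required. ∎
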